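\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\G}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\D}{\Delta}
\newcommand{\e}{\varepsilon}
\newcommand{\h}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Time-Inconsistent Mean-Field Linear-Quadratic Problems:\\
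Equilibria along Random Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yong obtained the closed-loop equilibrium of a mean-field linear-quadratic
problem as a limit of multi-person games over deterministic partitions of the
time interval. We study these games over finitely valued random partitions
independent of the Brownian motion, and find that the limit can depend on the
law of the partition. We assume a stability condition, which is automatic when
the expected control is absent from the diffusion. Under it, we characterize
the sequences of partitions that lead to Yong's equilibrium. For partitions
with local averages, we prove convergence to an averaged Riccati system on any
interval where that system is solvable. For a classical cost functional and an
uncontrolled diffusion, the system reduces to a Riccati equation with one
parameter $\gamma$, whose range is exactly $[1-2/\sqrt e,\,1]$. In this class,
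the values stay bounded over all fine partitions if and only if the equation
with $\gamma=1$ is solvable, and the two endpoints then give sharp asymptotic
bounds. We also compute $\gamma$ for renewal partitions.
\end{abstract}

\section{Introduction.}

Let $W(\cdot)$ be a scalar Brownian motion, let $\{\cF_t\}$ be the augmented
filtration it generates, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Consider the
controlled mean-field stochastic differential equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX(s)&=\big\{AX+\bar A\,\E_t[X]+Bu+\bar B\,\E_t[u]\big\}ds\\
&\quad+\big\{CX+\bar C\,\E_t[X]+Du+\bar D\,\E_t[u]\big\}dW(s),\qquad s\in[t,T],\\
X(t)&=x,
\end{aligned}\right.
\end{equation}
with state in $\RR^n$, control in $\RR^m$, and cost functional
\begin{equation}\label{cost}
\begin{aligned}
J=\E_t\Big\{&\int_t^T\big(\ip{QX}{X}+\ip{\bar Q\E_t[X]}{\E_t[X]}
+\ip{Ru}{u}+\ip{\bar R\E_t[u]}{\E_t[u]}\big)ds\\
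&+\ip{GX(T)}{X(T)}+\ip{\bar G\E_t[X(T)]}{\E_t[X(T)]}\Big\}.
\end{aligned}
\end{equation}
All the matrices are deterministic. The coefficients depend on $s$, the running
weights on $(s,t)$, and the terminal weights on $t$. We write $\h A=A+\bar A$,
$\h R=R+\bar R$, and so on.

The minimization of \eqref{cost}, called Problem (MF-LQ), is time-inconsistent
in general. Yong \cite{Y17} treats it as a game. Given a partition
$0=t_0<\dots<t_N=T$, Player $k$ runs \eqref{state} with $t=t_k$ on
$[t_k,t_{k+1})$. She minimizes \eqref{cost} with $t=t_k$, foreseeing what the
later players will do. Under positivity and monotonicity conditions on the
weights, \cite[Theorem 4.5]{Y17} states that the equilibria converge as the mesh
tends to zero, to a limit independent of the partitions. The limit is the
feedback $u=-\h\Theta X$ determined by\footnote{Theorem numbers refer to the
arXiv version of \cite{Y17}. There the first equation is printed with
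$\Theta^TR\Theta$. The form given here is the limit of the equations in its
Section 5.}
\begin{equation}\label{Yong}
\left\{\begin{aligned}
&\G_s+\G A_*+A_*^T\G+C_*^T\G C_*+Q+\h\Theta^TR\h\Theta=0,\qquad\G(T,t)=G(t),\\
&\h\G_s+\h\G A_*+A_*^T\h\G+C_*^T\G C_*+\h Q+\h\Theta^T\h R\h\Theta=0,
\qquad\h\G(T,t)=\h G(t),\\
&\h\Theta(s)=\big[\h R(s,s)+\h D^T\G(s,s)\h D\big]^{-1}
\big[\h B^T\h\G(s,s)+\h D^T\G(s,s)\h C\big],
\end{aligned}\right.
\end{equation}
where $A_*=\h A-\h B\h\Theta$ and $C_*=\h C-\h D\h\Theta$.

In this construction every player knows when she will be replaced. We ask
whether that matters: \emph{is the limit the same if the terms of office are
short but random?} We keep the rules as they are. During a player's term, $\E_t$
is the conditional expectation given the information available when she took
office. The forecast $\E_t[u(s)]$ then averages her own control with those of
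her possible successors.

\begin{example}\label{ex}
Let $n=m=1$ and
\[
dX=\big(u-\E_t[u]\big)ds,\qquad J=\E_t\Big[\int_t^Tu^2ds+X(T)^2\Big].
\]
The control cannot move the mean of $X$. So $u=0$ is optimal from every initial
pair, and it is the equilibrium for every deterministic partition. The value is
$x^2$.

Now let the terms be independent and equal to $\e$ or $2\e$, each with
probability $1/2$. A player who is still in office after time $\e$ has only half
of her control anticipated by the forecast. If the continuation value is $Px^2$,
she gains at the rate $P^2x^2/4$ by choosing $u=-Px/2$. This happens one third
of the time, which suggests the limit value $x^2/(1+T/12)$ at time $0$.
Theorem \ref{hom} confirms it. By Theorem \ref{sharp}, if $T<1$, the limit values
obtainable from the random partitions of this paper fill exactly the interval
\[
\Big[\frac{x^2}{1+(2/\sqrt e-1)T}\,,\ \frac{x^2}{1-T}\Big].
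\]
If $T\ge1$, the players' values are unbounded along some sequence of partitions
with mesh tending to zero. Values below $x^2$ are possible because the forecast
errors enter the dynamics.
\end{example}

We work with random partitions that take finitely many values and are
independent of $W$. No estimate depends on the number of values, and partitions
depending on $W$ are not treated. A stability condition (HS) is imposed on the
partitions if $\bar D\ne0$. Let $p(s)$ be the probability, assessed when she
took office, that the player in office at time $s$ would still be there. The
results are the following.

(i) If \eqref{Yong} is solvable, the equilibria converge to Yong's precisely when
$(1-p)\Xi\to0$ in the mean, uniformly over subgames, where
\begin{equation}\label{Xi}
\Xi(s)=\bar B^T\h\G(s,s)+\bar D^T\G(s,s)C_*
\end{equation}
(Theorem \ref{crit}). Thus general discounting, conditional expectations in the
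cost, and $\E_t[X]$ in the dynamics cause no dependence on the partition by
themselves. Only $\E_t[u]$ in the dynamics can do so.

(ii) In general the feedback gain oscillates. If it has local averages, the
values converge to the solution of an averaged Riccati system, as long as that
solution exists (Theorem \ref{hom}).

(iii) For a classical cost and $D=\bar D=0$, the averaged system is a Riccati
equation with one parameter $\gamma\in[1-2/\sqrt e,1]$. If the equation with
$\gamma=1$ is solvable, the endpoints give sharp bounds for \emph{all} fine
partitions, whether or not they have local averages. Otherwise the values are
unbounded (Theorem \ref{sharp}). For independent terms approximating a
continuous law, $\gamma=0$ if the law is exponential. Otherwise $\gamma<0$ if the
law is new better than used, and $\gamma>0$ if it is new worse than used
(Theorem \ref{ren}).

\medskip

The game approach goes back to Strotz \cite{S} and Pollak \cite{P}, and was
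developed for controlled diffusions in \cite{Y12}. It has been extended to
evolution equations and to McKean--Vlasov problems \cite{DL,MZ,Q}, and a
convergence rate for a related discretization is proved in \cite{De}. These works
use deterministic grids. A proof of solvability without partitions, for problems
without mean-field terms, is given in \cite{MW}. T.~Wang \cite{W} showed that a
variational definition of closed-loop equilibrium leads to a system different
from \eqref{Yong} when the dynamics contain conditional expectations. There the
notion of equilibrium changes, whereas here only the partition does.

Random replacement is familiar in economics, from the instantaneous gratification
model of Harris and Laibson \cite{HL} and from the discrete-time policy models of
Roberds \cite{R} and of Schaumburg and Tambalotti \cite{ST}. The idea that a
forecast mixes the incumbent's plan with her successors' plans, weighted by her
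chance of survival, is already in \cite{R,ST}. We know of no earlier study of its
effect on the vanishing-mesh limit for Problem (MF-LQ).

Section 2 describes random partitions and proves two estimates about them.
Section 3 defines the equilibria and states the main theorems. The game is solved
in Section 4, and the limits are established in Section 5.

\section{Preliminaries.}

The following hypotheses are in force throughout. No monotonicity in $t$ is
assumed.

\medskip
\noindent{\bf(H1)} The coefficients and weights are continuous, and the weights
are symmetric.

\noindent{\bf(H2)} For some $\delta>0$ and all $0\le t\le s\le T$, we have
$Q,\h Q,G,\h G\ge0$ and $R,\h R\ge\delta I$.
\medskip

For $p\in[0,1]$ put $B_p=B+p\bar B$ and $D_p=D+p\bar D$. Matrices carry the
operator norm. The letter $K$ denotes constants independent of the partition.
Relations involving controls hold for almost every $s$.

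\begin{definition}
A \emph{random partition} $\D$ consists of a finite probability space independent
of $W$, a filtration $\cG_0\subset\dots\subset\cG_N$ on it with $\cG_0$ trivial,
and $\cG_k$-measurable times $0=\tau_0\le\dots\le\tau_N=T$. Its \emph{mesh}
$h=\|\D\|$ is the largest value taken by any $\tau_{k+1}-\tau_k$.
\end{definition}

A \emph{node}, or \emph{player}, $a$ is an index $k$ together with an atom of
$\cG_k$ of positive probability. The value of $\tau_k$ on this atom is denoted by
$t_a$. The nodes form a tree. We write $c\succeq a$ if $c$ is $a$ or a descendant
of $a$, and $a^+$ for the random child of $a$. The symbols $\PP_a,\E_a$ mean
conditioning on the atom only. Player $a$ is \emph{in office} on
$[t_a,t_{a^+})$. Put
\[
p_a(s)=\PP_a(t_a\le s<t_{a^+}),\qquad I_a=\{s:p_a(s)>0\},
\]
with $p_a=0$ at the leaves. The set $I_a$ is empty or is an interval of length at
most $h$ starting at $t_a$. On it $p_a$ is a nonincreasing step function.

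On each branch exactly one player is in office at a time $s<T$. Hence a family of
functions $Z_a:I_a\to\RR^d$ defines a process $Z(s)$, equal to $Z_a(s)$ when $a$
is in office. We call it a \emph{node process}. The process $p(s)$ is an example.
For any square integrable process $Z$, possibly depending on $W$, define
\[
\cE Z(s)=\E_a[Z(s)\,|\,\cF_{t_a}]\qquad\text{when $a$ is in office at time }s.
\]
Let $\|\cdot\|_a$ be the maximum, over the branches through $a$, of the $L^2$
norm with respect to $W$. For $t_a\le s<T$,
\begin{equation}\label{Doob}
\|\cE Z(s)\|_a\le\|Z(s)\|_a,\qquad\text{and}\qquad
\E_a|\cE Z(s)|^2\le4\,\E_a|Z(s)|^2\ \text{ for node processes}.
\end{equation}
The first inequality follows from those of Jensen and Minkowski. The second is
Doob's inequality for the martingale $\E[Z(s)|\cG_k]$.

Let $q_a(s)$ be the sum of $p_c(s)$ over the nodes $c\succeq a$ of the realized
branch. For a sequence of partitions we use the following stability condition.

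\medskip
\noindent{\bf(HS)} Either $\bar D=0$, or, for each $\lambda>0$, the quantity
$\E_ae^{\lambda q_a(s)}$ is bounded uniformly in $\D$, $a$ and $s$.
\medskip

The second alternative holds, for instance, if all terms ending before $T$ last
at least a fixed fraction of the mesh, because $q_a$ is then bounded.

Fix $s<T$ and a symmetric matrix $\G\ge0$. For $\RR^{m\times n}$-valued node
processes at time $s$, set
\begin{equation}\label{L}
\cL Z=R(s,s)Z+\bar R(s,s)\,\cE Z+D_p^T\G\,(DZ+\bar D\,\cE Z),\qquad p=p(s).
\end{equation}

\begin{lemma}\label{stab}
The equation $\cL Z=f$ has a unique solution for each $f$. Under {\rm(HS)},
\[
\|Z\|_a\le K\|f\|_a\qquad\text{whenever }t_a\le s,
\]
with $K$ uniform in $s$ and in bounded $\G$. Moreover, if $s\in I_c$, then
\begin{equation}\label{local}
|Z_c|+|(\cE Z)_c|\le K\big(|f_c|+(1-p_c)\|Z\|_c\big).
\end{equation}
\end{lemma}

\begin{proof}
For $t_c\le s$ put $m_c=\E_cZ$. Then $m_c=p_cZ_c+n_c$, where
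$n_c=\E_c[1_{\{t_{c^+}\le s\}}m_{c^+}]$. If $p_c>0$, the equation at $c$ reads
\[
\big(R+p_c\bar R+D_{p_c}^T\G D_{p_c}\big)Z_c
=f_c-\big(\bar R+D_{p_c}^T\G\bar D\big)n_c .
\]
The matrix on the left is at least $\delta I$. So $Z$ is determined recursively
from the leaves, and $|Z_c|\le K(|f_c|+|n_c|)$. Since
$|n_c|\le(1-p_c)\|Z\|_c$, this proves \eqref{local}. It remains to bound $m_c$,
for $c\succeq a$, by a multiple of $f_*=\|f\|_a$.

We have $|m_c|+f_*\le(1+Kp_c)(|n_c|+f_*)$ and
\[
|n_c|+f_*\le p_cf_*+\E_c\big[1_{\{t_{c^+}\le s\}}(|m_{c^+}|+f_*)\big].
\]
By induction, $|m_c|+f_*\le f_*\E_ce^{Kq_c(s)}$. This settles the second
alternative in (HS).

If $\bar D=0$, put $\Sigma=R+D^T\G D$ and choose $\kappa>0$ with
$\Sigma+\bar R\ge\kappa\Sigma$. The equation gives
$(\Sigma+p_c\bar R)m_c=\Sigma n_c+p_cf_c$, whence
\[
(1-p_c+\kappa p_c)\,|\Sigma^{1/2}m_c|\le|\Sigma^{1/2}n_c|+p_c\delta^{-1/2}f_* .
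\]
By induction, $|\Sigma^{1/2}m_c|\le\kappa^{-1}\delta^{-1/2}f_*$.
\end{proof}

The next inequality is the source of the constant in Example \ref{ex}. We prove
it with a Bellman function, in the manner of Burkholder's method for martingale
inequalities. Put
\[
\gamma^\D(s)=1+p(s)^2-2\,\cE p(s),\qquad\gamma_*=1-2/\sqrt e=-0.213\ldots
\]

\begin{lemma}\label{range}
For every random partition and $t_a\le s<T$, we have
$\gamma_*\le\E_a\gamma^\D(s)\le1$.
\end{lemma}

\begin{proof}
Suppress $s$. Let $r_a=q_a-p$ be the sum of the $p_c$ from $a$ up to, but
excluding, the player in office. Then
$\E_a\cE p=\sum_{c\succeq a}\PP_a(c)\,p_c\,\E_cp=\E_a[p\,q_a]$, so that
\begin{equation}\label{gam}
\E_a\gamma^\D=1-\E_a[p(2r_a+p)].
\end{equation}
This gives the upper bound. Let $g(x)=2e^{x-1/2}$ for $0\le x\le1/2$, and
$g(x)=2x+1$ for $x\ge1/2$. Note that $g(x)\ge2x+1$. We claim that
\begin{equation}\label{Bell}
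\theta^2(2x+\theta)+(1-\theta)g(x+\theta)\le g(x),\qquad x\ge0,\quad0\le\theta\le1 .
\end{equation}
If $x+\theta\le1/2$, this follows from $1-(1-\theta)e^\theta\ge\theta^2/2$ and
$2x+\theta\le x+1/2\le e^{x-1/2}$. If $x+\theta\ge1/2$, put $d=1/2-x$. The left
side equals
\[
2x+1+\theta(1-\theta)(2d-\theta).
\]
For $\theta\ge2d$ this is at most $2x+1$. For $d\le\theta<2d$ it is at most
$2x+1+d^2(1-d)$, while $g(x)=2e^{-d}\ge2x+1+d^2-d^3/3$. This proves \eqref{Bell}.

Now use induction from the leaves, distinguishing whether or not $c$ is still in
office at time $s$. By \eqref{Bell} with $\theta=p_c$, we get
$\E_c[p(2x+2r_c+p)]\le g(x)$ for all $x\ge0$ and all $c$ with $t_c\le s$. Take
$c=a$ and $x=0$.
\end{proof}

\section{Time-Consistent Equilibria along Random Partitions.}

\subsection{The game and its limits.}

Given $\D$, the state follows \eqref{state} with $\E_t$ replaced by $\cE$. A
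\emph{control} of Player $a$ is a square integrable process on $I_a$,
progressively measurable with respect to $W(\cdot)-W(t_a)$. It is applied for as
long as she remains in office. A \emph{rule} is an $\RR^{m\times n}$-valued
process $\mathsf u_a$ of the same kind, and it prescribes the control
$\mathsf u_a(\cdot)X(t_a)$. When $X(t_a)=x\in\RR^n$, her cost is \eqref{cost}
with $t=t_a$ and with $\E_a$ in place of $\E_t$.

\begin{definition}
A family of rules is a \emph{closed-loop $\D$-equilibrium} if, for every $a$ and
$x$, the control $\mathsf u_ax$ minimizes the cost of Player $a$ among all her
controls, given that her descendants follow their rules.
\end{definition}

For a deterministic partition this is the game of \cite[Section 5]{Y17}.
Linearity of the rules is no restriction, since backward induction gives a unique
minimizer at each node, and it is linear in $x$.

\begin{proposition}\label{exist}
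Every random partition has a unique closed-loop $\D$-equilibrium.
\end{proposition}

In the subgame starting from $a$ with state $x$, we denote the equilibrium state
and control on $[t_a,T]$ by $\Phi_a(s)x$ and $U_a(s)x$. The cost of Player $a$ is
$\ip{V_ax}{x}$, where $V_a\ge0$.

From now on $\D$ runs through a sequence with $\|\D\|\to0$, and $T_0\in[0,T)$.
Let $\nu_s$ be a measurable family of probability measures with a common bounded
support. A uniformly bounded sequence of node processes $Z=Z^\D$ has the
\emph{local law} $\nu_s$ on $[T_0,T]$ if, for every polynomial $f$ of degree at
most two,
\begin{equation}\label{avg}
\max_{a:\,t_a\ge T_0}\int_{t_a}^T\big|\E_af(Z(s))-\nu_s[f]\big|\,ds\longrightarrow0 .
\end{equation}
Here $\nu_s[f]=\int f\,d\nu_s$.

Let $\G,\bar\G$ be continuous symmetric matrix functions on
$\{T_0\le t\le s\le T\}$, Lipschitz in $s$, with $\G\ge0$. Put $\h\G=\G+\bar\G$,
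and use $\G(s,s)$ in \eqref{L}. By Lemma \ref{stab}, a node process
$\La=\La^\D$ is defined by
\begin{equation}\label{cell}
\cL\La(s)+B_p^T\h\G(s,s)+D_p^T\G(s,s)\h C=0,
\end{equation}
and it is uniformly bounded under (HS). For a pair of matrices $(\La,\La')$ write
\[
\bA=\h A+B\La+\bar B\La',\qquad\bC=\h C+D\La+\bar D\La' .
\]

\begin{theorem}\label{hom}
Let {\rm(HS)} hold. Suppose that $(\La,\cE\La)$ has a local law $\nu_s$ on
$[T_0,T]$, and that, for $T_0\le t\le s\le T$,
\begin{equation}\label{eff}
\left\{\begin{aligned}
&\G_s+\nu_s\big[\G\bA+\bA^T\G+\bC^T\G\bC+\La^TR\La\big]+Q=0,&&\G(T,t)=G(t),\\
&\bar\G_s+\bar\G\nu_s[\bA]+\nu_s[\bA]^T\bar\G+\nu_s[\La]^T\bar R\,\nu_s[\La]+\bar Q=0,
&&\bar\G(T,t)=\bar G(t).
\end{aligned}\right.
\end{equation}
Then
\[
\max_{a:\,t_a\ge T_0}\Big(|V_a-\h\G(t_a,t_a)|
+\operatorname*{ess\,sup}_{t_a\le s<T}\|U_a(s)-\La(s)\Phi_a(s)\|_a\Big)\longrightarrow0 .
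\]
\end{theorem}

\begin{theorem}\label{crit}
Let {\rm(HS)} hold, and let \eqref{Yong} have a continuous solution on
$\{0\le t\le s\le T\}$ with $\G\ge0$. Let $\Phi^*(s,t)$ be the fundamental matrix
of $dX=A_*Xds+C_*XdW$, and let $\Xi$ be given by \eqref{Xi}. Then
\begin{equation}\label{conv}
\max_a\Big(\sup_{t_a\le s\le T}\E_a|\Phi_a(s)-\Phi^*(s,t_a)|^2
+\E_a\int_{t_a}^T|U_a(s)+\h\Theta(s)\Phi^*(s,t_a)|^2ds\Big)\longrightarrow0
\end{equation}
if and only if
\begin{equation}\label{cond}
\max_a\ \E_a\int_{t_a}^T(1-p(s))\,|\Xi(s)|\,ds\longrightarrow0 .
\end{equation}
In that case $\max_a|V_a-\h\G(t_a,t_a)|\to0$. In particular, \eqref{conv} holds
for every sequence satisfying {\rm(HS)} if and only if $\Xi\equiv0$.
\end{theorem}

Three cases illustrate these statements.

\medskip
\noindent\emph{Case 1. No expected control in the dynamics.} If
$\bar B=\bar D=0$, then (HS) holds and $\Xi=0$. So whenever \eqref{Yong} is
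solvable, every sequence of random partitions leads to Yong's equilibrium.

\medskip
\noindent\emph{Case 2. Announced terms.} If each $\tau_{k+1}$ is
$\cG_k$-measurable, then $p\equiv1$ and $q_a\le1$. The same conclusion then holds
for all $\bar B,\bar D$. What matters is therefore the player's uncertainty about
the length of her own term.

\medskip
\noindent\emph{Case 3. Independent terms on a lattice.} Let $\xi$ be a bounded,
aperiodic, positive integer-valued variable with independent copies $\xi_k$. Let
$\tau_k=\e(\xi_1+\dots+\xi_k)\wedge T$, with $\e\to0$. Then (HS) holds. For a
player who has been in office for a time in $[i\e,(i+1)\e)$, the triple
$(p,\La,\cE\La)$ equals $(\pi_i,\La_i,\La_i')$, where $\pi_i=\PP(\xi>i)$ and
\[
\left\{\begin{aligned}
&\La_i'=\pi_i\La_i+\sum_{j=1}^i\PP(\xi=j)\La'_{i-j},\\
&R\La_i+\bar R\La_i'+B_{\pi_i}^T\h\G+D_{\pi_i}^T\G(\h C+D\La_i+\bar D\La_i')=0 .
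\end{aligned}\right.
\]
Here functions of two variables are taken at $(s,s)$. By the discrete renewal
theorem, \eqref{avg} holds with $\nu_s$ giving mass $\pi_i/\E\xi$ to
$(\La_i,\La_i')$. Thus \eqref{eff} is an explicit closed system. The finite
recursion is smooth in $(\G,\h\G)$ near $\{\G\ge0\}$, so the contraction
principle gives a solution for $T_0$ close to $T$. It satisfies $\G\ge0$, because
the first equation in \eqref{eff} is a Lyapunov equation with nonnegative data.
For the partitions of Example \ref{ex} the system is $\dot\G=\G^2/12$, $\G(T)=1$.

\subsection{Classical cost functionals.}

The full range of limit values can be found under the following hypothesis.

\medskip
\noindent{\bf(HC)} $D=\bar D=0$, the weights $\bar Q,\bar R,\bar G$ vanish, and
$Q,R,G$ do not depend on $t$.
\medskip

For $\gamma\in\RR$, let $\Pi_\gamma$ be the maximal backward solution of
\begin{equation}\label{Ric}
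\begin{gathered}
\dot\Pi+F(s,\Pi,\gamma)=0,\qquad\Pi(T)=G,\\
F(s,\Pi,\gamma)=\Pi\h A+\h A^T\Pi+\h C^T\Pi\h C+Q
-\Pi\big(\h BR^{-1}\h B^T-\gamma\,\bar BR^{-1}\bar B^T\big)\Pi .
\end{gathered}
\end{equation}
Yong's value is given by $\Pi_0$. For $\gamma\le0$ this is a standard Riccati
equation, solvable on $[0,T]$ \cite[Chapter 6]{YZ}. For $\gamma>0$ it has the form
known from $H^\infty$ control, and it may blow up.

\begin{theorem}\label{sharp}
Let {\rm(HC)} hold.

{\rm(i)} If $\Pi_1$ exists on $[0,T]$, there are $K,h_0>0$ such that, at every
node of every random partition with $\|\D\|\le h_0$,
\[
\Pi_{\gamma_*}(t_a)-K\|\D\|^{1/4}I\ \le\ V_a\ \le\ \Pi_1(t_a)+K\|\D\|^{1/4}I .
\]

{\rm(ii)} For each $\gamma\in[\gamma_*,1]$ there is a sequence with $\|\D\|\to0$
such that
\begin{equation}\label{val}
\max_{a:\,t_a\ge T_0}|V_a-\Pi_\gamma(t_a)|\longrightarrow0
\qquad\text{whenever $\Pi_\gamma$ exists on $[T_0,T]$.}
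\end{equation}

{\rm(iii)} If $\Pi_1$ does not exist on $[0,T]$, there is a sequence with
$\|\D\|\to0$ and $\max_a|V_a|\to\infty$.
\end{theorem}

Finally, let $\xi>0$ have finite mean and a continuous survival function
$S(r)=\PP(\xi>r)$. Denote its law by $\mu$. In the terminology of reliability
theory \cite{BP}, $\xi$ is \emph{new better than used} if $S(r+r')\le S(r)S(r')$
for all $r,r'\ge0$. It is \emph{new worse than used} if the reverse inequality
holds. Let $\beta$ be the bounded solution of the renewal equation
$\beta=S^2+\mu*\beta$ on $[0,\infty)$, and put
\[
\gamma(\xi)=\frac1{\E\xi}\int_0^\infty S\,(1+S^2-2\beta)\,dr .
\]

\begin{theorem}\label{ren}
Let {\rm(HC)} hold. Let $\xi^j>0$ be finitely valued with $\E|\xi^j-\xi|\to0$,
and let $\e_j>0$ satisfy $\e_j\max\xi^j\to0$. For the partitions whose terms are
independent copies of $\e_j\xi^j$, cut off at $T$, the convergence \eqref{val}
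holds with $\gamma=\gamma(\xi)$.

If $\xi$ is exponential, then $\gamma(\xi)=0$. Otherwise $\gamma(\xi)<0$ if $\xi$
is new better than used, and $\gamma(\xi)>0$ if $\xi$ is new worse than used.
\end{theorem}

Here and in Case 3, $\cG_k$ is generated by the first $k$ terms. For $\xi$
uniform on $[0,1]$, one finds $\beta(r)=e^r-2r$ on $[0,1]$ and
$\gamma(\xi)=65/6-4e$. In the exponential case the values converge to Yong's.
However, $p$ is then asymptotically uniform on $[0,1]$, so by Theorem \ref{crit}
the state-control pairs do not converge to his unless $\bar B^T\Pi_0\equiv0$.

\section{Multi-Person Differential Games.}

We solve the game by induction from the leaves. Put $\phi_a(s)=\E_a\Phi_a(s)$,
$\psi_a(s)=\E_aU_a(s)$ and, for $t\le t_a$,
\[
\G_a(t)=\E_a\Big[\int_{t_a}^T\big(\Phi_a^TQ(s,t)\Phi_a+U_a^TR(s,t)U_a\big)ds
+\Phi_a(T)^TG(t)\Phi_a(T)\Big]\ge0 .
\]
At a leaf, $\Phi_a(T)=I$ and $\G_a(t)=G(t)$.

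\begin{proof}[Proof of Proposition \ref{exist}]
Fix $a$, and suppose that the rules of its descendants have been found. Write
$b=a^+$ and $p=p_a$. All weights, and $\G_b$, are taken at $t=t_a$. Products with
$p$ are zero outside $I_a$.

Write the control of Player $a$ as $v+\wt v$, where $v$ is deterministic and
$\E\wt v=0$. Write her state while in office as $y+\wt y$ in the same way. The
pair $(\Phi_b,U_b)$ depends on $W$ only through its increments after $t_b$.
Therefore, on $[t_a,T]$,
\begin{equation}\label{means}
\begin{aligned}
\phi(s)&:=\E_aX(s)=py+\E_a\big[1_{\{t_b\le s\}}\phi_b(s)y(t_b)\big],\\
\psi(s)&:=\E_au(s)=pv+\E_a\big[1_{\{t_b\le s\}}\psi_b(s)y(t_b)\big].
\end{aligned}
\end{equation}
With $z=Cy+\bar C\phi+Dv+\bar D\psi$, the state equation on $I_a$ becomes
\begin{equation}\label{split}
\begin{aligned}
\dot y&=Ay+\bar A\phi+Bv+\bar B\psi,&y(t_a)&=x,\\
d\wt y&=(A\wt y+B\wt v)ds+(C\wt y+D\wt v+z)dW,\qquad&\wt y(t_a)&=0 .
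\end{aligned}
\end{equation}
It is uniquely solvable, step by step between the finitely many values of $t_b$.
The cost is
\[
J=J_0(v)+\int p\,\E\big(\ip{Q\wt y}{\wt y}+\ip{R\wt v}{\wt v}\big)ds
+\E_a\ip{\G_b\wt y(t_b)}{\wt y(t_b)},
\]
where
\[
\begin{aligned}
J_0(v)={}&\int p\big(\ip{Qy}{y}+\ip{Rv}{v}\big)ds+\E_a\ip{\G_by(t_b)}{y(t_b)}\\
&+\int_{t_a}^T\big(\ip{\bar Q\phi}{\phi}+\ip{\bar R\psi}{\psi}\big)ds
+\ip{\bar G\phi(T)}{\phi(T)} .
\end{aligned}
\]
Define $P=P_a$ and $\Theta_a=(R+D^TPD)^{-1}(B^TP+D^TPC)$ on $I_a$ by
\begin{equation}\label{P}
\begin{aligned}
p(s)P(s)={}&\E_a\big[1_{\{t_b>s\}}\G_b\big]\\
&+\int_s^Tp\,\big\{PA+A^TP+C^TPC+Q-\Theta_a^T(R+D^TPD)\Theta_a\big\}dr .
\end{aligned}
\end{equation}
Between the jumps of $p$ this is the standard stochastic Riccati equation. At a
jump, $P(s-)$ is a convex combination of $P(s)$ and some of the $\G_b$. Hence
\eqref{P} has a unique solution $P\ge0$ \cite[Chapter 6]{YZ}.

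Multiply \eqref{P} by $\frac d{ds}\E[\wt y\wt y^T]$, take the trace, and
integrate over $I_a$. Since $C\wt y+D\wt v$ has mean zero, its products with $z$
drop out. Completing the square, we obtain
\begin{equation}\label{J}
J=J_0(v)+\int p\,\ip{Pz}{z}\,ds
+\int p\,\E\big|(R+D^TPD)^{1/2}(\wt v+\Theta_a\wt y)\big|^2ds .
\end{equation}
The best choice of $\wt v$ is thus $-\Theta_a\wt y$, which has mean zero. What
remains is a continuous quadratic form in $(x,v)$. By (H2) it is at least
$\delta\,\E_a\int|u|^2ds\ge\delta\int p|v|^2ds$, and $p$ has a positive lower
bound on $I_a$. So there is a unique minimizer, of the form $v=v_a(\cdot)x$.
\end{proof}

We write $y=y_a(\cdot)x$ for the corresponding mean state. Outside the proof of
Lemma \ref{step}, $v$ and $P$ will denote the node processes formed by the
matrices $v_a$ and $P_a$. Call a node $a$ \emph{$M$-bounded} if
$|v_c|+|P_c|\le M$ on $I_c$ for all $c\succeq a$. In the next two lemmas,
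constants depend only on $M$ and on the data of Problem (MF-LQ).

\begin{lemma}\label{flow}
If $a$ is $M$-bounded, then for $t_a\le r\le s\le T$,
\begin{gather}
\|\Phi_a(s)\|_a+\|U_a(s)\|_a\le K,\qquad
\|\Phi_a(s)-\Phi_a(r)\|_a\le K\sqrt{s-r},\label{fl1}\\
\|U_a-v\Phi_a\|_a+\|\cE U_a-(\cE v)\Phi_a\|_a+\|\cE\Phi_a-\Phi_a\|_a\le K\sqrt h .
\label{fl2}
\end{gather}
\end{lemma}

\begin{proof}
While $c$ is in office,
\begin{equation}\label{fb}
U_a(s)=v_c(s)\Phi_a(t_c)-\Theta_c(s)\big\{\Phi_a(s)-y_c(s)\Phi_a(t_c)\big\}.
\end{equation}
On a fixed branch, $y_c(s)\Phi_a(t_c)$ is the conditional expectation of
$\Phi_a(s)$ given $\cF_{t_c}$. Hence
$\|U_a(s)\|_a\le K\sup_{r\le s}\|\Phi_a(r)\|_a$. The state equation,
\eqref{Doob} and Gronwall's inequality now give \eqref{fl1}.

Let $s\in I_c$. On every branch through $c$, the player in office at $s$ took
office in $[t_c,s]$, and $s-t_c\le h$. By \eqref{fl1} and \eqref{fb},
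\[
\|\Phi_a(s)-\Phi_a(t_c)\|_c+\|U_a(s)-v(s)\Phi_a(t_c)\|_c\le K\sqrt h .
\]
The matrix $\Phi_a(t_c)$ is $\cF_{t_c}$-measurable and is the same on all these
branches. Applying $\E_c[\,\cdot\,|\cF_{t_c}]$ yields \eqref{fl2}.
\end{proof}

The next lemma shows that a player controls only the fraction $p$ of the terms
containing $\bar B$ and $\bar D$. Its error bounds remain uniform when $p$ is
small. With $b=a^+$ and all weights at $t=t_a$, put
\begin{equation}\label{Y}
\begin{gathered}
\zeta_b=\G_b\,y_a(t_b)+\int_{t_b}^T\big(\phi_b^T\bar Q\phi_a+\psi_b^T\bar R\psi_a\big)dr
+\phi_b(T)^T\bar G\phi_a(T),\\
Y_a(s)=\E_a[\zeta_b\,|\,t_b>s],\qquad s\in I_a .
\end{gathered}
\end{equation}

\begin{lemma}\label{step}
For each $M$ there are $M'\ge M$ and $h_M>0$ with the following property. If
$h\le h_M$ and all children of $a$ are $M$-bounded, then $a$ is $M'$-bounded.
Moreover, on $I_a$, with $p=p_a$,
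\begin{gather}
y_a=I+O(h),\qquad P_a(s)=\E_a[\G_b\,|\,t_b>s]+O(h),\label{st1}\\
Rv_a+\bar R(\cE v)_a+B_p^TY_a+D_p^TP_a\big(\h C+Dv_a+\bar D(\cE v)_a\big)=O(\sqrt h).
\label{st2}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma \ref{flow}, $\phi_b$, $\psi_b$ and $\G_b$ are bounded. Divide \eqref{P}
by $p(s)$. We have $p(r)\le p(s)$ for $r\ge s$ and $P\ge0$, and the expression in
braces is at most $K(1+|P|)I$. Gronwall's inequality gives $|P|\le K$, and the
second relation in \eqref{st1} follows.

Let $|x|=1$ and $v=v_ax$, and use the notation of \eqref{means}--\eqref{split}.
Put $\sigma=\int_{I_a}|v|ds$. For small $h$ those equations give
\begin{equation}\label{apr}
|y|+|\phi|+|\psi-pv|+|Y_ax|\le K(1+\sigma),\qquad
|y-x|+\int_{I_a}|z|\,ds\le K(h+\sigma).
\end{equation}
Vary $v$ in a direction $w$, and denote the induced variations by
$y',\phi',\psi',z'$. Put $\ell=\int p|\dot y'|ds$. Since $p$ is nonincreasing on
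$I_a$, we have $p|y'|\le\ell$. By Fubini's theorem, $\E_a|y'(t_b)|\le\ell$. So
\eqref{means} gives $|\phi'|+|\psi'-pw|\le K\ell$, and then
\begin{equation}\label{var}
p\,|\dot y'-B_pw|+p\,|z'-D_pw|\le K\ell .
\end{equation}
Integrating over $I_a$, we get $\ell\le K\int p|w|ds$ for small $h$.

In the first variation of \eqref{J}, the terms containing $y'(t_b)$ add up to
twice
\[
\E_a\ip{\zeta_bx}{y'(t_b)}=\int p\,\ip{Y_ax}{\dot y'}\,ds .
\]
The optimality condition is therefore
\[
\int p\,\big\{\ip{Qy+\bar Q\phi}{y'}+\ip{Rv+\bar R\psi}{w}
+\ip{Pz}{z'}+\ip{Y_ax}{\dot y'}\big\}ds=0 .
\]
Set $\rho=Rv+\bar R\psi+B_p^TY_ax+D_p^TPz$. By \eqref{apr} and \eqref{var},
\[
\Big|\int p\,\ip{\rho}{w}\,ds\Big|\le K(h+\sigma)\int p|w|\,ds
\]
for every $w$. Hence $|\rho|\le K(h+\sigma)$ on $I_a$.

By \eqref{apr}, $\rho=(R+p\bar R+D_p^TPD_p)v+O(1+\sigma)$, and the matrix in
front of $v$ is at least $\delta I$. Thus $|v|\le K(1+\sigma)$, and so
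$\sigma\le Kh(1+\sigma)$. For small $h$ we conclude that $\sigma\le Kh$,
$|v|\le K$, $y=x+O(h)$ and $\rho=O(h)$. In particular $a$ is $M'$-bounded.
Lemma \ref{flow} now applies to $a$ and gives $\phi_a=I+O(\sqrt h)$ and
$\psi_a=(\cE v)_a+O(\sqrt h)$ on $I_a$. Substituting these into $\rho=O(h)$
proves \eqref{st2}.
\end{proof}

We shall use the lemma in the following \emph{continuation argument}. Fix $M$,
and suppose that, far enough along the sequence of partitions, every
$M'$-bounded node with $t_a\ge T_0$ is in fact $M$-bounded. Then induction from
the leaves shows that eventually all nodes with $t_a\ge T_0$ are $M$-bounded.

\section{Convergence.}

\subsection{Proofs of Theorems \ref{hom} and \ref{crit}.}

Assume (HS), and let $(\G,\bar\G,\nu)$ satisfy \eqref{eff}. All nodes in this
subsection have $t_a\ge T_0$. Let $\phi(s,r)$ be the fundamental matrix of
$\nu_s[\bA]$, and put $\psi(s,r)=\nu_s[\La]\phi(s,r)$. The second equation in
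\eqref{eff} means that
\begin{equation}\label{barG}
\bar\G(r,t)=\int_r^T\big(\phi^T\bar Q(s,t)\phi+\psi^T\bar R(s,t)\psi\big)ds
+\phi(T,r)^T\bar G(t)\phi(T,r),
\end{equation}
with $\phi,\psi$ taken at $(s,r)$ in the integral. We measure the error at a node
by
\[
e_a=\max_{T_0\le t\le t_a}|\G_a(t)-\G(t_a,t)|+\max_{s\ge t_a}|\phi_a(s)-\phi(s,t_a)|
+\int_{t_a}^T|\psi_a(s)-\psi(s,t_a)|\,ds .
\]
In the next two propositions, $K$ and $o(1)$ depend on $M$ but are uniform over
the nodes. The first one does not use \eqref{avg}.

\begin{proposition}\label{p1}
If $c$ is $M$-bounded and $s\in I_c$, then
\[
|v_c(s)-\La_c(s)|+|P_c(s)-\G(s,s)|\le o(1)+K\max_{d\succeq c}e_d .
\]
\end{proposition}

\begin{proof}
Let $d\succeq c$ with $s\in I_d$. Both $t_d$ and $t_{d^+}$ lie within $h$ of $s$.
By \eqref{st1}, \eqref{Y}, \eqref{barG} and uniform continuity, the differences
$P_d(s)-\G(s,s)$ and $Y_d(s)-\h\G(s,s)$ obey the asserted bound. Subtracting
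\eqref{cell} from \eqref{st2} at each such $d$, we see that
$\|\cL(v-\La)(s)\|_c$ obeys it too. Now apply Lemma \ref{stab}.
\end{proof}

The second estimate uses the time splitting of Khasminskii's averaging method.
For a node $c$ and $\eta>0$, put
\begin{equation}\label{blocks}
r_i=(t_c+i\eta)\wedge T,\qquad
c_i=\text{the first node $d\succeq c$ on the branch with }t_d\ge r_i ,
\end{equation}
stopping when $r_i=T$. Then $c_0=c$ and $t_{c_i}\le r_i+h$.

\begin{proposition}\label{p2}
Suppose that $(\La,\cE\La)$ has the local law $\nu_s$. If $c$ is $M$-bounded, then
\[
e_c\le o(1)+K\int_{t_c}^T\|v(s)-\La(s)\|_c\,ds .
\]
\end{proposition}

\begin{proof}
Write $\Phi=\Phi_c$, and evaluate $\bA,\bC$ at $(\La,\cE\La)$. By Lemma
\ref{flow} and \eqref{Doob},
\begin{equation}\label{approx}
d\Phi=(\bA\Phi+\rho_1)ds+(\bC\Phi+\rho_2)dW,\qquad U_c=\La\Phi+\rho_3,
\end{equation}
where $\|\rho_k(s)\|_c\le K(\sqrt h+\|v(s)-\La(s)\|_c)$. We claim that, for
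polynomials $f,g$ of degree at most two,
\begin{equation}\label{mix}
\int_{t_c}^T\Big|\E_c\big[\big(f(\La,\cE\La)-\nu_s[f]\big)g(\Phi(s))\big]\Big|\,ds=o(1).
\end{equation}
On $[r_i,r_{i+1}]$ replace $\Phi(s)$ by $\Phi(r_i)$. By \eqref{fl1}, the total
error is $O(\sqrt\eta)$. Given $c_i$, the matrix $\Phi(r_i)$ depends only on $W$,
so it is independent of $f(\La,\cE\La)$. Conditioning on $c_i$ and using
\eqref{avg}, we bound the contribution of each block by $Kh+o(1)$. There are at
most $T/\eta+1$ blocks. Letting first $h\to0$ and then $\eta\to0$ proves
\eqref{mix}.

Take expectations in \eqref{approx}. By \eqref{mix}, the functions
$\dot\phi_c-\nu_s[\bA]\phi_c$ and $\psi_c-\nu_s[\La]\phi_c$ obey the asserted
bound in $L^1(t_c,T)$. Gronwall's inequality then controls the last two terms of
$e_c$. For the first term, put $H=\G\bA+\bA^T\G+\bC^T\G\bC+\La^TR\La$, with $\G$
and $R$ at $(s,t)$. It\^o's formula for $\Phi^T\G(s,t)\Phi$ and \eqref{eff} give
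\[
\G_c(t)-\G(t_c,t)=\E_c\int_{t_c}^T\Phi^T\big(H-\nu_s[H]\big)\Phi\,ds
+O\Big(\sqrt h+\int_{t_c}^T\|v-\La\|_c\,ds\Big).
\]
The matrix $H$ is a quadratic polynomial in $(\La,\cE\La)$ with bounded
deterministic coefficients. So the expectation is $o(1)$ by \eqref{mix},
uniformly in $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hom}]
Let $M=1+\sup|\La|+\sup|\G|$, and let $a$ be $M'$-bounded. Put
$\omega(s)=\|v(s)-\La(s)\|_a$ for $s\ge t_a$, and $\omega(s)=0$ for $s<t_a$. Then
$\omega\le K$. If $s\in I_c$ and $d\succeq c$, then $t_d\ge s-h$. So the two
propositions give
\[
\omega(s)\le o(1)+K\int_{s-h}^T\omega(r)\,dr\le o(1)+K\int_s^T\omega(r)\,dr .
\]
Hence $\omega=o(1)$. It follows that $e_c=o(1)$ and $P_c(s)-\G(s,s)=o(1)$ for
$c\succeq a$. Thus $a$ is $M$-bounded far enough along the sequence. By the
continuation argument, these estimates hold at all nodes. Finally,
$|V_a-\h\G(t_a,t_a)|\le Ke_a$ by \eqref{barG}, and the assertion about $U_a$
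follows from \eqref{fl2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Take $T_0=0$ and $\bar\G=\h\G-\G$, and let $\nu_s$ be the point mass at
$(-\h\Theta(s),-\h\Theta(s))$. Then \eqref{eff} follows from \eqref{Yong}. Let
$\La$ solve \eqref{cell}, and put $Z=\La+\h\Theta$. On the diagonal we have
$\h R\h\Theta=\h B^T\h\G+\h D^T\G C_*$, and therefore
\[
\cL Z=(1-p)\,\Xi .
\]
Lemma \ref{stab} gives first $|Z|\le K|\Xi|$, and then, by \eqref{local} and
\eqref{L},
\begin{equation}\label{two}
K^{-1}(1-p)|\Xi|\le|Z|+|\cE Z|\le K(1-p)|\Xi| .
\end{equation}

Assume \eqref{cond}. By \eqref{two}, $(\La,\cE\La)$ has the local law $\nu_s$, so
Theorem \ref{hom} and its proof apply. The values converge, and \eqref{approx}
holds with $\|\rho_k\|_c=o(1)$. By \eqref{two} and the branchwise bound
\eqref{fl1},
\[
\E_a\int_{t_a}^T\big(|Z|+|\cE Z|\big)^2|\Phi_a|^2ds\longrightarrow0
\]
uniformly in $a$. The usual stability estimate for linear stochastic differential
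equations gives \eqref{conv}.

Conversely, \eqref{conv} implies $\max_ae_a\to0$. Proposition \ref{p1}, the
continuation argument and \eqref{fl2} show that $\|U_a-\La\Phi_a\|_a\to0$
uniformly. Comparing with \eqref{conv}, we get
$\E_a\int_{t_a}^T|Z(s)\Phi^*(s,t_a)|^2ds\to0$. Since $Z$ does not depend on $W$,
Jensen's inequality allows us to replace $\Phi^*$ by its mean $\phi$, whose
inverse is bounded. Hence $\E_a\int_{t_a}^T|Z|^2ds\to0$ uniformly in $a$. Now
\eqref{Doob} and \eqref{two} give \eqref{cond}.

For the partitions of Example \ref{ex}, (HS) holds and $\E[1-p(s)]\to1/6$ for
$0<s<T$. They violate \eqref{cond} unless $\Xi\equiv0$.
\end{proof}

\subsection{Proofs of Theorems \ref{sharp} and \ref{ren}.}

Assume (HC). Let $\Pi$ be symmetric and $p,p'\in[0,1]$, and put
$\La=-R^{-1}B_p^T\Pi$ and $\La'=-R^{-1}B_{p'}^T\Pi$. Expanding the products gives
\begin{equation}\label{id}
\Pi\bA+\bA^T\Pi+\h C^T\Pi\h C+\La^TR\La+Q=F(s,\Pi,1+p^2-2p').
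\end{equation}
Suppose that $(p,\cE p)$ has a local law $\nu$ independent of $s$, and put
$\gamma=\nu[1+p^2-2p']$. With $\G(s,t)=\Pi_\gamma(s)$ and $\bar\G=0$, the solution
of \eqref{cell} is $\La=-R^{-1}B_p^T\Pi_\gamma$. So $(\La,\cE\La)$ is an affine
function of $(p,\cE p)$, and it has a local law as well. By \eqref{id}, the system
\eqref{eff} is satisfied. Its first equation also shows that $\Pi_\gamma\ge0$.
Theorem \ref{hom} therefore yields:
\begin{equation}\label{red}
\text{\emph{if $(p,\cE p)$ has the local law $\nu$, then \eqref{val} holds with }}
\gamma=\nu[1+p^2-2p'].
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $a$ be $M$-bounded, for some $M$, and let $c\succeq a$. Under (HC) we
have $V_c=\G_c$. By Lemma \ref{step}, $Y_c=P_c+O(h)$ and
\begin{equation}\label{vP}
v=-R^{-1}B_p^TP+O(\sqrt h).
\end{equation}
Evaluate \eqref{J} at the optimum for Player $c$, and write
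$y_c(t_{c^+})^TV_{c^+}y_c(t_{c^+})-V_{c^+}$ as the integral of a derivative. Using
\eqref{fl2} and \eqref{st1}, we find
\[
V_c=\E_c\Big[V_{c^+}+\int_{t_c}^{t_{c^+}}H(s)\,ds\Big],
\]
where $H$ is a bounded node process satisfying
\[
H=P(\h A+Bv+\bar B\cE v)+(\h A+Bv+\bar B\cE v)^TP+\h C^TP\h C+v^TRv+Q+O(\sqrt h).
\]
Thus $V_c+\int_{t_a}^{t_c}H\,ds$ is a bounded martingale along the tree.

Form the blocks \eqref{blocks} starting from $a$, with $\eta=\sqrt h$. Let $w_i$
be the maximum of $|V_c-V_{c_i}|$ over the nodes $c$ from $c_i$ to $c_{i+1}$.
Doob's inequality and the orthogonality of martingale increments give
\begin{equation}\label{qv}
\sum_i\E_aw_i^2\le K .
\end{equation}
Let $r_i+h\le s<r_{i+1}$. The player in office at $s$ and her child both lie
between $c_i$ and $c_{i+1}$. So \eqref{st1} and Jensen's inequality give
$\E_{c_i}|P(s)-V_{c_i}|^2\le2\E_{c_i}w_i^2+Kh^2$. We replace $P$ by $V_{c_i}$ in
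$H$ and in \eqref{vP}, using \eqref{Doob} for the term $\cE v$. By \eqref{id},
and since $F$ is affine in $\gamma$,
\[
\E_{c_i}H(s)=F\big(s,V_{c_i},\E_{c_i}\gamma^\D(s)\big)
+O\big(\sqrt h+(\E_{c_i}w_i^2)^{1/2}\big).
\]
Together with Lemma \ref{range}, this shows that
\begin{equation}\label{rec}
V_{c_i}=\E_{c_i}V_{c_{i+1}}+\int_{r_i}^{r_{i+1}}F(s,V_{c_i},\gamma_i(s))\,ds+O(\rho_i),
\qquad\gamma_*\le\gamma_i(s)\le1,
\end{equation}
where $\rho_i=h+\eta(\E_{c_i}w_i^2)^{1/2}$. By \eqref{qv} and the Cauchy--Schwarz
inequality, $\sum_i\E_a\rho_i\le Kh^{1/4}$.

Put $Z_i=V_{c_i}-\Pi_1(r_i)$ and
\[
A_i(s)=\h A-\tfrac12\big(\h BR^{-1}\h B^T-\bar BR^{-1}\bar B^T\big)
\big(V_{c_i}+\Pi_1(r_i)\big).
\]
As $F$ is nondecreasing in $\gamma$, \eqref{rec} and \eqref{Ric} imply
\[
Z_i\le\E_{c_i}Z_{i+1}+\int_{r_i}^{r_{i+1}}\big(Z_iA_i+A_i^TZ_i+\h C^TZ_i\h C\big)ds
+K\rho_iI .
\]
Since $H$ is bounded, $\bar Z_i:=\E_{c_i}Z_{i+1}$ differs from $Z_i$ by $O(\eta)$.
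Also $\eta^2=h\le\rho_i$. Hence, with $L_i=I+\int_{r_i}^{r_{i+1}}A_i\,ds$,
\[
Z_i\le L_i^T\bar Z_iL_i+\int_{r_i}^{r_{i+1}}\h C^T\bar Z_i\h C\,ds+K\rho_iI .
\]
Let $\lambda_i$ be the positive part of the largest eigenvalue of $Z_i$. Then
$\lambda_i\le(1+K\eta)\E_{c_i}\lambda_{i+1}+K\rho_i$, and $Z_i=0$ when $r_i=T$.
Iteration gives $V_a\le\Pi_1(t_a)+Kh^{1/4}I$. The lower bound is obtained in the
same way from $Z_i=\Pi_{\gamma_*}(r_i)-V_{c_i}$.

These bounds hold at every $M$-bounded node, with $K$ depending on $M$. For small
$h$ they give $|V_c|\le\max|\Pi_1|+1$ for all $c\succeq a$. By \eqref{st1} and
\eqref{vP}, $a$ is then $M_0$-bounded, where $M_0$ does not depend on $M$. The
continuation argument, applied with $M_0$, shows that all nodes are
$M_0$-bounded once $h$ is small. This proves (i).

(ii) Fix $\lambda\ge1/2$ and an integer $j>\lambda$. Divide $[0,T]$ into $j$
intervals of length $\e=T/j$. At the start of each interval, up to $j+1$
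candidates take office one after another. Each of the first $j$ is confirmed
independently with probability $\lambda/j$, and the last is always confirmed. A
confirmed candidate stays until the end of the interval. A rejected one leaves
after time $\e/j^2$. The outcome is not known to a candidate when she takes
office.

Suppose that $s\ge t_a+\e$ and that $s$ lies outside the initial fraction $1/j$
of its interval. Then the law of $(p(s),\cE p(s))$ under $\PP_a$ is a measure
$\nu^j$ on $[0,1]^2$ that depends on neither $a$ nor $s$. The excluded times have
measure at most $2T/j$. So any weak limit of the $\nu^j$ is a local law along the
corresponding subsequence.

The last candidate is reached with probability $(1-\lambda/j)^j$. For her, $p=1$
and $r_a=\lambda$ in \eqref{gam}. For the others, $p=\lambda/j$ and
$r_a\le\lambda$. Hence
\[
\nu^j[1+p^2-2p']=1-(1-\lambda/j)^j(1+2\lambda)+O(\lambda^2/j).
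\]
As $j\to\infty$, this tends to $1-e^{-\lambda}(1+2\lambda)$, which runs through
$[\gamma_*,1)$ for $\lambda\in[1/2,\infty)$. The choice $\lambda=j^{1/4}$ gives
the limit $1$. Now apply \eqref{red}.

(iii) Take the sequence from (ii) with $\gamma=1$. Then
$\liminf\max_a|V_a|\ge|\Pi_1(T_0)|$ for every $T_0$ in the interval of existence
of $\Pi_1$, and $\Pi_1$ is unbounded on that interval.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ren}]
Let $\alpha_r$ be the age at time $r$ of the renewal process with terms
distributed as $\xi$. Conditioning on the first term shows that
$\beta(r)=\E S(\alpha_r)$. For a polynomial $f$, put
$g(r)=\E f(S(\alpha_r),\beta(\alpha_r))$. Define $S^j,\alpha^j_r,\beta^j,g^j$ in
the same way from $\xi^j$. A player who has been in office for time $\e_jr$ has
$(p,\cE p)=(S^j(r),\beta^j(r))$. Therefore
\[
\E_af\big(p(s),\cE p(s)\big)=g^j\big((s-t_a)/\e_j\big).
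\]
Since $S$ is continuous, $S^j\to S$ uniformly, and a fixed $r>0$ is almost surely
not a renewal epoch. Hence, if $r_j\to r>0$, then $\alpha^j_{r_j}\to\alpha_r>0$
in probability under the natural coupling. It follows that
$\beta^j(r_j)\to\beta(r)$, and then that $g^j(r_j)\to g(r)$. So these limits are
continuous, and the convergence is locally uniform on $(0,\infty)$. By the
renewal theorem \cite[Chapter XI]{F}, $\alpha_r$ converges in law, as
$r\to\infty$, to the density $S/\E\xi$. Thus
\[
g(r)\longrightarrow g_\infty:=\frac1{\E\xi}\int_0^\infty f(S,\beta)\,S\,dr .
\]

By Wald's identity, the expected number of renewals of the $j$th process in a
unit interval is at most $2/\E(\xi^j\wedge1)\le K$. So the probability that the
first renewal after a given time is more than $L$ away is at most
\[
K\sum_{i\ge0}S^j(L+i)\le K\,\E(\xi^j-L+1)^+ .
\]
Conditioning on the first renewal after $r-2L$, we obtain
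\[
\sup_{r\ge2L}|g^j(r)-g_\infty|\le\sup_{L\le r\le2L}|g^j(r)-g_\infty|
+K\,\E(\xi^j-L+1)^+ .
\]
Let $j\to\infty$ and then $L\to\infty$. This proves \eqref{avg} for $(p,\cE p)$,
and \eqref{red} gives \eqref{val} with $\gamma=\gamma(\xi)$.

To find the sign, put $\chi=2\beta-1-S^2$, so that
$\gamma(\xi)=-\int S\chi\,dr/\E\xi$. Then $\chi=k+\mu*\chi$, where
$k=S^2-S+\mu*S^2$. Hence $\chi=\sum_{i\ge0}\mu^{*i}*k$. On the interval
$\{S>0\}$ we have $\int_0^rS^{-2}d\mu=1/S(r)-1$, and therefore
\[
k(r)=\int_0^r\Big\{S(r-w)^2-\frac{S(r)^2}{S(w)^2}\Big\}\mu(dw).
\]
If $\xi$ is new better than used, then $\chi\ge k\ge0$ on that interval, so
$\gamma(\xi)\le0$. If it is new worse than used, all these inequalities are
reversed. An exponential variable has both properties, so its $\gamma$ is zero.

Suppose finally that $\xi$ has one of the two properties and that
$\gamma(\xi)=0$. Then the continuous function $k$ vanishes on $\{S>0\}$. So
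\[
S(w+r)=S(w)S(r)\qquad\text{whenever }w\in\operatorname{supp}\mu,\ r>0,\ S(w+r)>0 .
\]
If $S$ had a first zero $r_0$, we could take $w\in(0,r_0)$ in the support and let
$r\uparrow r_0-w$, which gives a contradiction. Hence $S>0$ everywhere. For each
$w>0$ in the support, the identity shows that $-r^{-1}\log S(r)$ tends to
$\kappa=-w^{-1}\log S(w)$ as $r\to\infty$. So $\kappa$ does not depend on $w$, and
the continuous function $\log S(r)+\kappa r$ has every such $w$ as a period. There
are uncountably many of them, because $\mu$ has no atoms. The function is
therefore constant, and $\xi$ is exponential.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BP} R.~E.~Barlow and F.~Proschan, \emph{Statistical Theory of Reliability
and Life Testing}, Holt, Rinehart and Winston, 1975.

\bibitem{De} S.~Desmettre, Quantitative convergence of Markov equilibria for
time-inconsistent controlled diffusions, arXiv:2610.18376.

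\bibitem{DL} F.~Dou and Q.~L\"u, Time-inconsistent linear quadratic optimal control
problems for stochastic evolution equations, \emph{SIAM J. Control Optim.} 58
(2020), 485--509.

\bibitem{F} W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{HL} C.~Harris and D.~Laibson, Instantaneous gratification,
\emph{Quart. J. Econom.} 128 (2013), 205--248.

\bibitem{MW} B.~Ma and H.~Wang, Solvability of equilibrium Riccati equations: a
direct approach, arXiv:2410.06090.

\bibitem{MZ} H.~Mei and C.~Zhu, Closed-loop equilibrium for time-inconsistent
McKean--Vlasov controlled problem, arXiv:2002.06952.

\bibitem{P} R.~A.~Pollak, Consistent planning, \emph{Rev. Econom. Stud.} 35 (1968),
201--208.

\bibitem{Q} H.~Qian, Time inconsistent linear quadratic optimal control for mean
field games in Hilbert spaces, arXiv:2611.17180.

\bibitem{R} W.~Roberds, Models of policy under stochastic replanning,
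\emph{Internat. Econom. Rev.} 28 (1987), 731--755.

\bibitem{ST} E.~Schaumburg and A.~Tambalotti, An investigation of the gains from
commitment in monetary policy, \emph{J. Monetary Econom.} 54 (2007), 302--324.

\bibitem{S} R.~H.~Strotz, Myopia and inconsistency in dynamic utility maximization,
\emph{Rev. Econom. Stud.} 23 (1955), 165--180.

\bibitem{W} T.~Wang, On closed-loop equilibrium strategies for mean-field
stochastic linear quadratic problems, \emph{ESAIM Control Optim. Calc. Var.} 26
(2020), Paper No.~41.

\bibitem{Y12} J.~Yong, Time-inconsistent optimal control problems and the
equilibrium HJB equation, \emph{Math. Control Relat. Fields} 2 (2012), 271--329.

\bibitem{Y17} J.~Yong, Linear-quadratic optimal control problems for mean-field
stochastic differential equations---time-consistent solutions, \emph{Trans. Amer.
Math. Soc.} 369 (2017), 5467--5523; arXiv:1304.3964.

\bibitem{YZ} J.~Yong and X.~Y.~Zhou, \emph{Stochastic Controls: Hamiltonian Systems
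and HJB Equations}, Springer, 1999.

\end{thebibliography}

\end{document}
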